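# The Price of Individual Rationality in Multi-Agent Ski-Rental Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent ski-rental problem of Wang et al., $M$ agents with unknown numbers of active days can rent, buy individual passes at price $B$, or share a group pass at price $G$. One known policy is 2-competitive for the group, and another is 2-competitive for every agent. This paper determines how far the two guarantees can be combined. The answer depends on a parameter $\Lambda=\ln(MB/G)+O(1)$, which can be of order $\ln M$. When passes cost many days of rent, the best ratio that one deterministic policy can give to both sides is exactly $1+\sqrt\Lambda$. For randomized policies that protect each agent in every outcome, we find the exact trade-off curve. Protection in expectation allows $e/(e-1)$ for both sides, but risk aversion brings the conflict back. We give the tight order for every law-invariant coherent risk measure and the sharp constant for every $p$-norm. All lower bounds hold for asymmetric policies and for every way of dividing the group price among the active agents.

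**Keywords:** ski rental, competitive analysis, cost sharing, risk measures, lower bounds

## 1 Introduction

In the ski-rental problem, a skier who does not know the length of the season chooses each day between paying $1$ to rent and paying $B$ to buy. For large $B$, the optimal competitive ratio is $2$ for deterministic policies [2] and $e/(e-1)$ for randomized ones [3].

Wang et al. [1] extend the problem to $M$ agents who leave at different times and may share a group pass, such as an institutional subscription. Their *overall* ratio compares the total cost with the offline optimum. Their *individual rational* ratio compares each agent's cost with that agent's cost in an offline equilibrium. They design separate policies for these objectives, and each deterministic policy has ratio below $2$ for its own objective.

A group, however, runs only one policy. Can that policy be good for the group and for each member? The numerical example in [1] suggests a mild conflict: there, the individually optimal policy has overall ratio up to $2.067$.

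We show that the conflict is unbounded. Suppose departures are paced so that about $G/(at)$ agents remain on day $t$. A share of the group pass then always costs about $a$ times the rent that a remaining agent has paid, so buying may badly overcharge that agent. Meanwhile the group's rent grows like a harmonic sum, so waiting is expensive too.

### 1.1 Contributions

We call the larger of a policy's overall and individual ratios its *joint ratio*. Table 1 summarizes its optimal value.

▶ In Section 2, we allow the group price to be divided arbitrarily among the active agents. Designing such sharing rules is the first future direction in [1]. Our lower bounds cover all of them, while our policies use the even split.

▶ As a warm-up, Section 3 gives a deterministic policy with joint ratio $1+\sqrt\Lambda$.

▶ Section 4 finds the optimal overall ratio of randomized policies that never charge an agent more than $\alpha$ times its benchmark, for every $\alpha\ge2$. It follows that $1+\sqrt\Lambda$ is optimal, and that holding either ratio at $2$ forces the other up to $1+\Lambda$.

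▶ Section 5 lets agents evaluate their random costs by a coherent risk measure. The joint ratio stays bounded exactly when that measure is at most a constant multiple of the expectation. One family of policies is optimal up to constants for all these measures. We also find the sharp constant for $p$-norms, and we show that randomization barely helps if the guarantees must hold in every state.

**Table 1.** Optimal joint ratios in the short-day limit of Section 2. Here $\varphi(\delta)$ is the risk of losing $1$ with probability $\delta$.

| Setting | Joint ratio | Result |
|---|---|---|
| Deterministic, or agents protected in every outcome | $1+\sqrt\Lambda$ | Cor. 4 |
| Expectation | $e/(e-1)$ | Prop. 5 |
| Expectation conditioned on each state | $\sqrt\Lambda+O(1)$ | Thm. 6 |
| Coherent risk measure | $\Theta\big(\sqrt{\Lambda\,\varphi(1/\Lambda)}\big)$ | Thm. 8 |
| $p$-norm, $1<p<\infty$ | $(1+o(1))\big(\frac{\Lambda^{p-1}}{p(p+1)}\big)^{1/(2p)}$ | Thm. 9 |

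**Overview of technical challenges.** There are two main difficulties. (i) A departure can make a purchase unaffordable for the remaining agents, so the adversary can repeatedly prevent a randomized policy from buying. We bound the total length of these interruptions and show that the worst case is a single interruption at the start. (ii) A general policy can place the bill on selected agents and can spread its purchase probability over many time scales. A random departure order removes the first advantage. The second advantage is real, and measuring it produces the factor $\varphi(1/\Lambda)$.

### 1.2 Related Works

**Ski-rental problems.** The closest work is [1], from which we take the model and the benchmarks. The two-level [4] and combinatorial [5, 6] problems also have bundled purchases, but they measure total cost. Istrate et al. [7] characterize equilibria among agents who pledge money toward a shared license. We know of no earlier lower bound on achieving the two ratios of [1] together.

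**Risk-sensitive online algorithms.** Dinitz et al. [8] study a single skier under tail constraints. Christianson et al. [9] introduce competitive ratios based on the conditional value-at-risk (CVaR), and our individual ratios follow their definition. For a single skier, ratio $2$ is available at every risk level. Comparing guarantees in expectation with guarantees in every outcome is also a theme in fair division [15].

**Cost sharing.** Harmonic instances are standard for the price of stability [10] and for truthful cost sharing [11, 12]. Our $\Lambda$ is a form of the *summability* of Roughgarden and Sundararajan [11]. Trade-offs in which a relaxation factor divides a logarithmic loss appear in [11, 12, 13], and our warm-up follows that pattern. Those losses come from incentive constraints, whereas ours come from unknown departures and arise even among cooperative agents. Cost sharing with online arrivals is studied axiomatically in [14].

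## 2 Model Formulation with General Cost Sharing

Agent $m\in\{1,\dots,M\}$ is active on days $1,\dots,N_m$, where $N_m\in\mathbb N^+$. The prices are integers with $B<G<MB$. For clean formulas, we assume that $q:=G/B$ is an integer.

**Decisions and policies.** At the start of each day, the policy sees which agents are active. An active agent without a pass rents for $1$ or buys an individual pass for $B$, unless the group pass is bought. The group pass covers everyone from that day on. Its price is divided into arbitrary nonnegative shares among the agents active on the day of purchase. Decisions and shares may depend on identities, on the history, and on a random seed. The instance $\mathcal I=(N_1,\dots,N_M)$ is fixed independently of the seed.

**Cost.** Agent $m$'s total payment is $\mathrm{Cost}_m$, and $\mathrm{Cost}=\sum_m\mathrm{Cost}_m$.

### 2.1 Benchmarks and Competitive Ratios

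Sort the horizons as $N_{(1)}\le\dots\le N_{(M)}$, and let $T(\ell)=\min\{G/(M-\ell),B\}$ for $0\le\ell<M$. Let $\ell_*$ be the least $\ell$ with $N_{(\ell+1)}>T(\ell)$, and put $\tau=T(\ell_*)$. If there is no such $\ell$, put $\tau=B$. The overall and individual rational benchmarks of [1] are

$$\mathrm{OPT}=\min\Big\{G,\sum_m\min\{N_m,B\}\Big\},\qquad \mathrm{OPT}_m=\min\{N_m,\tau\}.$$

The third, state-dependent benchmark of [1] is at least $\mathrm{OPT}$, so our overall upper bounds also hold against it.

Write $X_m=\mathrm{Cost}_m/\mathrm{OPT}_m$. For a functional $\rho$ of random variables, define

$$\mathrm{CR}^{\rm OV}=\sup_{\mathcal I}\frac{\mathbb E[\mathrm{Cost}]}{\mathrm{OPT}},\qquad \mathrm{CR}^{\rm IND}_\rho=\sup_{\mathcal I,m}\rho(X_m),\qquad \Gamma_\rho=\inf_{\text{policies}}\max\{\mathrm{CR}^{\rm OV},\mathrm{CR}^{\rm IND}_\rho\}.$$

A subscript $p\in[1,\infty]$ means that $\rho$ is the $p$-norm. We call $\mathrm{CR}^{\rm IND}_\infty$ the *ex post* individual ratio. For a deterministic policy, all choices of $p$ give the same ratio.

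### 2.2 Prices and the Parameter Λ

Let $H_j$ be the $j$th harmonic number. Put

$$D=\frac{MB}{G},\qquad T_j=\frac{G}{\max\{j,q\}}=T(M-j),\qquad \Lambda=\frac1G\sum_{j=1}^M T_j=1+H_M-H_q .$$

Then $\max\{1,\ln D\}\le\Lambda\le1+\ln D$. For $G=2B$, we have $\Lambda=H_M-\frac12$.

The *short-day limit* multiplies $B$ and $G$ by a common factor tending to infinity, which leaves $D$ and $\Lambda$ unchanged. Our lower bounds need $G/M$ to be moderately large. Some such condition is necessary, because buying on the first day has both ratios at most $\max\{1,G/M\}$.

For real $s\ge0$, let

$$k(s)=|\{m:N_m>s\}|,\qquad P(s)=\frac{G}{\max\{k(s),q\}}.$$

Thus $P(s)$ is the price per active agent of the cheaper type of pass. It is a nondecreasing, right-continuous step function, and $k(s)\le G/P(s)$. Given a *cap* $a>0$, time $s$ is *affordable* if $P(s)\le as$. Let $U_a$ be the set of unaffordable times. It is a finite union of intervals that are closed on the left and open on the right.

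**Lemma 1.** *On every instance:*

*(a) $\tau$ is the first time $s$ with $P(s)\le s$, and $P(\tau)=\tau$.*

*(b) $\int_{U_a}ds/P(s)\le\Lambda/a$ for every $a>0$.*

*(c) If $\mathbb E[X_m]\le\beta$ for all $m$ and $\mathbb E[\mathrm{Cost}]\le\beta G$, then $\mathbb E[\mathrm{Cost}]\le\beta\,\mathrm{OPT}$.*

Proofs are in the appendices.

We describe our policies by a real purchase time $\sigma$. Everyone rents until day $\lfloor\sigma\rfloor+1$, when the remaining agents buy the cheaper type of pass and pay $P(\sigma)$ each. Hence

$$\mathrm{Cost}_m\le\min\{N_m,\sigma\}+P(\sigma)\,\mathbf 1\{\sigma<N_m\}.\tag{1}$$

In all our policies, the event $\sigma\le s$ depends only on the seed and on $k$ restricted to $[0,s]$. They are therefore online, since $k$ is known on $[0,t)$ at the start of day $t$.

## 3 Warm-up: A Deterministic Policy for Both Ratios

The individually rational policy of [1] waits until an agent's rent reaches its share of the price. Dividing its thresholds by $a$ moves some of the loss from the group to the individuals.

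**Proposition 2.** *For $a\ge1$, buying at the first affordable time gives*

$$\mathrm{CR}^{\rm IND}_\infty\le1+a,\qquad \mathrm{CR}^{\rm OV}\le1+\max\{a,\Lambda/a\}.$$

*In particular, $a=\sqrt\Lambda$ gives joint ratio at most $1+\sqrt\Lambda$.*

The dependence on $\Lambda$ would disappear if departed agents could still be billed. One could stop when the total rent reaches $G$ or at time $B$, whichever comes first, and this is never later than $\tau$. In the first case, every agent contributes a second copy of its rent to the group pass. In the second, the remaining agents buy individually. Both ratios are then at most $2$. The next section shows that no sharing rule restricted to the active agents can do the same.

## 4 Policies with Ex Post Individual Guarantees

### 4.1 Design Challenge and Key Ideas

**Design challenge.** To keep its ex post ratio at most $1+a$, a policy must avoid buying at unaffordable times, since everyone might leave immediately afterwards. The classical randomized policy buys at a positive rate from the start, so it violates this constraint.

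**Policy framework.** All our randomized policies are instances of Algorithm 1. They draw one threshold at the start and compare it with a state-aware score.

> **Algorithm 1: Capped threshold policy**
>
> **Input:** a cap $a\in(0,\infty]$, a score $V(s)$, and a threshold distribution. If $a=\infty$, every time is affordable.
>
> 1. Draw the threshold $\theta$.
> 2. Let $\sigma_0$ be the first affordable time with $V(s)\ge\theta$.
> 3. Buy at $\sigma=\min\{\sigma_0,\tau\}$, detecting $\tau$ by Lemma 1(a).

**Key design idea.** In this section, the score earns compound interest at affordable times and simple interest at other times. Set $V(0)=1$ and

$$V'(s)=\begin{cases}V(s)/P(s)&\text{if $s$ is affordable},\\ V(s_i)/P(s)&\text{if $s$ lies in a maximal interval $[s_i,s_i')$ of $U_a$}.\end{cases}\tag{2}$$

When an interruption ends, this rule releases as much purchase probability as the overall guarantee permits.

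### 4.2 Optimal Trade-off between the Two Ratios

Define the continuous increasing function

$$c(z)=\begin{cases}\dfrac{1+z}{1+z-e^{z-1}}&0\le z\le1,\\[2mm] 1+z&z\ge1.\end{cases}$$

It starts at $c(0)=e/(e-1)$ and has $c(1)=2$. It is the optimal ratio of a single skier who may not buy until the rent paid reaches $z$ times the price. An expression of the same form as its first branch occurs in the state-conditioned ratios of [1].

**Theorem 3.** *Let $\alpha\ge2$, $a=\alpha-1$, and $c=c(\Lambda/a)$.*

*(i) Algorithm 1 with cap $a$, score (2), and $\theta$ uniform on $\big(1,\frac{c}{c-1}\big)$ has $\mathrm{CR}^{\rm IND}_\infty\le\alpha$ and $\mathrm{CR}^{\rm OV}\le c$.*

*(ii) If $G/M>\alpha$, every policy with $\mathrm{CR}^{\rm IND}_\infty\le\alpha$ has $\mathrm{CR}^{\rm OV}\ge c-O(M/G)$. The implied constant is absolute.*

Taking $\alpha=1+\sqrt\Lambda$ in (ii) shows that Proposition 2 is tight.

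**Corollary 4.** *In the short-day limit, $\Gamma_\infty=1+\sqrt\Lambda$, and a deterministic policy attains this value.*

Three other points of the limiting curve are worth noting. Ex post ratio $2$ forces overall ratio $1+\Lambda$. Overall ratio $2$ forces ex post ratio $1+\Lambda$. Finally, $c(z)=e/(e-1)+\Theta(z^2)$ near zero, so overall ratio $e/(e-1)+\varepsilon$ costs an ex post ratio of $\Theta(\Lambda/\sqrt\varepsilon)$ for small $\varepsilon$.

## 5 Randomized Policies for Risk-Sensitive Agents

We first treat risk-neutral agents (Section 5.1). We then give a tool for handling arbitrary sharing rules (Section 5.2) and apply it to coherent risk measures (Section 5.3) and $p$-norms (Section 5.4).

### 5.1 Guarantees in Expectation and in Every State

For risk-neutral agents, the classical distribution of [3] suffices once time is measured in units of the current price. We record this as a baseline.

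**Proposition 5.** *Take $a=\infty$, $V(s)=\int_0^s du/P(u)$, and $\theta$ with density $e^\theta/(e-1)$ on $(0,1)$. Then $\mathrm{CR}^{\rm OV}$ and $\mathrm{CR}^{\rm IND}_1$ are both at most $e/(e-1)$. This joint ratio is optimal in the short-day limit.*

These expectations are taken before the first day. The randomized analysis in [1] instead conditions on reaching a state without having bought. Under that requirement, the conflict returns.

Let $E_0$ be the certain event. For $d\ge1$, let $E_d$ be the event that some agent active on day $d$ has no pass at the end of that day. When all agents buy together, this says that no purchase has yet occurred. Call a policy *state-wise $\gamma$-competitive* if, on every instance,

$$\mathbb E[\mathrm{Cost}\mid E_d]\le\gamma\,\mathrm{OPT}\quad\text{and}\quad\mathbb E[X_m\mid E_d]\le\gamma\ \text{ for all }m,$$

whenever $d\in\{0,N_1,\dots,N_M\}$, $d<\max_mN_m$, and $\Pr[E_d]>0$.

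**Theorem 6.** *If $G/M\ge\Lambda$, every state-wise $\gamma$-competitive policy has $\gamma\ge\sqrt{\Lambda-1}$.*

The deterministic policy of Proposition 2 is state-wise $(1+\sqrt\Lambda)$-competitive, so this bound is tight up to an additive constant.

### 5.2 Dominance of Even Sharing

A *profile* is a list of integer horizons $B\ge n_1\ge\dots\ge n_M\ge1$. Write $k_t=|\{j:n_j\ge t\}|$.

**Lemma 7.** *Fix a policy with $\mathrm{CR}^{\rm OV}\le\beta$ and a profile. Assign the horizons to the agents by a uniformly random permutation. Let $g$ be the day on which the group pass is bought, with $g=\infty$ if it never is.*

*(a) $\sum_t k_t\Pr[g>t]\le\beta G$.*

*(b) For each day $t\le n_1$ and each nondecreasing convex $\psi:[0,\infty)\to[0,\infty)$, there are a fixed instance and an agent $m$ with*

$$\mathbb E[\psi(X_m)]\ge\sum_{u\le t}\Pr[g=u]\;\psi\!\left(\frac{G}{t\,k_u}\right).$$

The policy cannot tell which active agent will stay longest, so in expectation that agent pays an even share.

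### 5.3 Optimal Policies for Coherent Risk Measures

For $u\in(0,1]$, let $\mathrm{CVaR}_u(X)$ be the mean of the worst $u$-fraction of outcomes of $X$. Let $\mathrm{CVaR}_0$ be the essential supremum. We consider all functionals

$$\rho(X)=\sup_{\nu\in\mathcal N}\int_{[0,1]}\mathrm{CVaR}_u(X)\,\nu(du),\tag{3}$$

where $\mathcal N$ is a nonempty set of probability measures. For bounded variables on a standard atomless probability space, these are exactly the law-invariant coherent risk measures [16, 17]. Our proofs use only (3).

Let $\varphi(\delta)$ be the value of $\rho$ on the indicator of an event of probability $\delta$. Put

$$\Lambda_\rho=\Lambda\,\varphi(1/\Lambda)\in[1,\Lambda].$$

**Theorem 8.** *(i) For every $\beta\ge3$, there is one policy with $\mathrm{CR}^{\rm OV}\le\beta$ that has $\mathrm{CR}^{\rm IND}_\rho\le2+3\Lambda_\rho/\beta$ for every $\rho$ of the form (3).*

*(ii) If $G/M\ge\Lambda$, every policy with $\mathrm{CR}^{\rm OV}\le\beta$ has $\mathrm{CR}^{\rm IND}_\rho\ge\max\{1,\Lambda_\rho/(90\beta)\}$ for every such $\rho$.*

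*Consequently, $\Gamma_\rho=\Theta(\sqrt{\Lambda_\rho})$ when $G/M\ge\Lambda$, with absolute constants.*

In words, a constant overall ratio exposes some agent to a risk comparable to paying $\Lambda$ times its benchmark with probability $1/\Lambda$. Up to constants, no greater risk is needed.

For $\rho=\mathrm{CVaR}_u$, the theorem gives $\Gamma_\rho=\Theta(\sqrt{\min\{\Lambda,1/u\}})$. In general, $\Gamma_\rho$ stays bounded as $\Lambda\to\infty$ exactly when $\varphi(\delta)=O(\delta)$. By (7) in Appendix C.4, this holds exactly when $\rho(X)=O(\mathbb E[X])$ for $X\ge0$.

### 5.4 Optimal Policies for $p$-Norms

**Theorem 9.** *Fix $1<p<\infty$. As $D\to\infty$ with $G/M\ge\Lambda$,*

$$\Gamma_p=(1+o(1))\left(\frac{\Lambda^{p-1}}{p(p+1)}\right)^{1/(2p)}.$$

Thus the constant ratio of Proposition 5 fails for every moment above the first. For example, $\Gamma_2\sim(\Lambda/6)^{1/4}$. The upper bound uses Hölder's inequality, and its equality case gives the hard profile.

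## 6 Numerical Illustration

Table 2 evaluates the formulas of Theorem 3 and Corollary 4 in the short-day limit. The first row uses the group size and price ratio of the numerical example in [1].

**Table 2.** Optimal values on the ex post trade-off curve.

| $M$ | $G/B$ | $\Lambda$ | Joint ratio | Either ratio when the other is 2 | Ex post ratio at overall ratio 1.6 |
|---|---|---|---|---|---|
| 10 | 6 | 1.48 | 2.22 | 2.48 | 8.08 |
| 10 | 2 | 2.43 | 2.56 | 3.43 | 12.63 |
| 100 | 2 | 4.69 | 3.17 | 5.69 | 23.45 |
| 10,000 | 2 | 9.29 | 4.05 | 10.29 | 45.48 |

## 7 Conclusion

The constant overall and individual guarantees for multi-agent ski rental cannot be merged into one deterministic policy, however the active agents divide the group price. The best joint ratio is $1+\sqrt\Lambda$. Randomization removes the conflict for risk-neutral agents who evaluate the policy at the start. It does not remove it for agents who need protection in every outcome, in every state, or in any higher moment.

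**Future directions.** *Deterministic frontier.* For $2\le\alpha\le1+\sqrt\Lambda$, deterministic policies attain the curve of Theorem 3. We have not determined their optimal curve for larger $\alpha$. *Constants.* Theorem 8 is tight only up to absolute constants. *Deposits.* Billing departed agents restores ratio $2$, and it would be useful to know how much a limited deposit can recover.

# Appendix

- Appendix A proves Lemma 1 and Proposition 2.
- Appendix B proves the exact trade-off (Theorem 3).
- Appendix C proves the results of Section 5.

To *truncate* an instance at day $t$ is to replace every $N_m$ by $\min\{N_m,t\}$. Truncation leaves the policy's actions through day $t$ unchanged and makes every individual benchmark at most $t$.

## A Proofs for the Model and the Warm-up

### A.1 Proof of the Price Properties: Lemma 1

(a) Let $\tau'$ be the first $s$ with $P(s)\le s$. It exists and is positive, because $P$ is right-continuous with values in $[G/M,B]$. For $s<\tau'$ we have $s<P(s)\le P(\tau')\le\tau'$. Hence $P(\tau')=\tau'$.

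If $k(\tau')\ge1$, then $\ell=M-k(\tau')$ satisfies $N_{(\ell+1)}>\tau'=T(\ell)$. So $\ell_*$ exists and $\tau\le\tau'$. If $k(\tau')=0$, then $\tau'=B\ge\tau$.

Conversely, if $\ell_*$ exists, then $k(\tau)\ge M-\ell_*$, so $P(\tau)\le\tau$ and $\tau'\le\tau$. Otherwise $\tau=B\ge\tau'$.

(b) Write $G/P(s)=\sum_{j=1}^M\mathbf 1\{j\le\max\{k(s),q\}\}$. If the $j$th indicator equals $1$, then $P(s)\le T_j$. If also $s\in U_a$, then $s<T_j/a$. Integrating gives $G\int_{U_a}ds/P(s)\le\sum_jT_j/a=G\Lambda/a$.

(c) Since $\tau\le B$, summing the individual bounds gives $\mathbb E[\mathrm{Cost}]\le\beta\sum_m\min\{N_m,B\}$. Together with $\mathbb E[\mathrm{Cost}]\le\beta G$, this is the claim. ∎

### A.2 Proof of the Deterministic Guarantee: Proposition 2

Since $a\ge1$, time $\tau$ is affordable, so $\sigma\le\tau$. An agent with $N_m\le\sigma$ pays $N_m=\mathrm{OPT}_m$. By (1), any other agent pays at most $(1+a)\sigma\le(1+a)\mathrm{OPT}_m$.

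All times before $\sigma$ are unaffordable. By Lemma 1(b) and $k\le G/P$, the total rent is at most $G\Lambda/a$. The purchase costs at most $G$. Now apply Lemma 1(c). ∎

## B Proof of the Optimal Ex Post Trade-off: Theorem 3

Throughout, $z=\Lambda/a$ and $c=c(z)$.

### B.1 Upper Bound

Use the clock $x(s)=\int_0^s du/P(u)$, which is continuous and strictly increasing. Call a clock value *blocked* if the corresponding time is unaffordable. By Lemma 1(b), the blocked intervals have total length at most $z$.

Let $W(x)$ be $(c-1)V$ as a function of the clock, and let $W'$ be its right derivative. By (2), $W'=W$ at unblocked points, and $W'=W(x_i)$ on a maximal blocked interval starting at $x_i$. So $W'$ is nondecreasing and right-continuous, and $W'\le W$.

**Step 1: $W(x)\ge cx$ for all $x$.** Let $h_1,h_2,\dots$ be the lengths of the maximal blocked intervals within $[0,x]$. Their sum $h$ is at most $\min\{x,z\}$, and

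$$\frac{W(x)}{c-1}=e^{x-h}\prod_i(1+h_i)\ge(1+h)e^{x-h}.$$

The right side decreases in $h$. We show that it is at least $\frac{c}{c-1}x$.

- If $z\le1$, then $\frac c{c-1}=(1+z)e^{1-z}$. The right side is at least $(1+z)e^{x-z}=\frac c{c-1}e^{x-1}\ge\frac c{c-1}x$.
- If $z\ge1$, then $\frac c{c-1}=\frac{1+z}z$. For $x\le z$, the right side is at least $1+x\ge\frac{1+z}zx$. For $x>z$, it is at least $(1+z)(1+x-z)\ge\frac{1+z}zx$.

**Step 2: the individual ratio.** By Lemma 1(a), $x(\tau)\ge\tau/P(\tau)=1$. Step 1 then gives $W(x(\tau))\ge c$, so $V(\tau)>\theta$. Time $\tau$ is affordable, and hence $\sigma=\sigma_0\le\tau$. The purchase occurs at an affordable time no later than $\tau$. As in Appendix A.2, $X_m\le1+a$ in every outcome.

**Step 3: the cost on the clock.** Let $S(x)=\Pr[x(\sigma)>x]$. At an unblocked point $x$, the policy has stopped exactly when $(c-1)\theta\le W(x)$. In a blocked interval starting at $x_i$, it has stopped exactly when $(c-1)\theta<W(x_i)$. Since $(c-1)\theta$ is uniform on $(c-1,c)$, both cases give

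$$S(x)=\max\{c-W'(x),0\}.$$

Let $x_*$ be the first point with $W'\ge c$. By Step 2, $x_*\le x(\tau)$. Define the nondecreasing function

$$C(x)=\int_0^xS(y)\,dy+1-S(x).$$

Using $W(0)=c-1$, we get

$$C(x)=\begin{cases}cx-W(x)+W'(x)&x<x_*,\\ cx_*-W(x_*)+c&x\ge x_*.\end{cases}$$

We have $W'\le W$ and $W(x_*)\ge c$. Step 1 also gives $W(x_*)\ge cx_*$. Therefore

$$C(x)\le c\min\{x,x_*\}\qquad\text{and}\qquad C(\infty)\le c.\tag{4}$$

**Step 4: the overall ratio.** Let $K(x)$ be $kP=\min\{G,kB\}$ as a function of the clock. Rent accrues at rate $K$ per unit of clock, and a purchase costs $K$. So (1) gives $\mathbb E[\mathrm{Cost}]\le\int K\,dC$. By (4), this is at most $cG$.

The function $K$ is a nonincreasing, right-continuous step function that eventually vanishes. It is thus a nonnegative combination of indicators of intervals $[0,y)$. Applying the first bound in (4) to each indicator gives

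$$\int K\,dC\le c\int_0^{x_*}K\,dx\le c\int_0^\tau k(s)\,ds\le c\sum_m\min\{N_m,B\}.$$

Hence $\mathbb E[\mathrm{Cost}]\le c\,\mathrm{OPT}$. ∎

### B.2 Lower Bound

**Step 1: a prefix on which no purchase is possible.** Give agent $j$ the horizon

$$n_j=\lceil(T_j-1)/a\rceil-1.$$

These horizons are positive because $G/M>\alpha$, and $n_1=\dots=n_q$. On a day $t\le n_1$, the number $k$ of active agents satisfies $k\ge q$ and $t\le n_k$. So $at<G/k-1$.

Suppose that, with positive probability, the first purchase of either kind occurs on this day. Whatever the shares are, some agent pays at least $\min\{G/k,B\}=G/k$ for it. That agent's cost is at least

$$t-1+G/k>\alpha t.$$

There are finitely many agents, so one fixed agent has such a cost with positive probability. Truncating at $t$ contradicts $\mathrm{CR}^{\rm IND}_\infty\le\alpha$.

Almost surely, then, everyone rents through day $n_1$. The rent paid is $z_0G$, where $z_0=\sum_jn_j/G$ satisfies $z-2M/G\le z_0\le z$.

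**Step 2: a random continuation.** We use the classical exponential distribution for ski rental. Let $Y$ be exponential with mean $1$, and keep agents $1,\dots,q$ for $\lceil BY\rceil$ extra days.

Fix the seed. If these agents kept staying, agent $m\le q$ would rent on some number $B\xi_m\in[0,\infty]$ of extra days before first holding a pass. This number does not depend on $Y$. The agent obtains a pass in the actual instance exactly when $\xi_m<Y$.

Passes covering $r$ of these agents cost at least $\min\{rB,G\}=rB$. So the extra cost is at least

$$B\sum_{m\le q}\big(\min\{\xi_m,Y\}+\mathbf 1\{\xi_m<Y\}\big).$$

Each summand has expectation $(1-e^{-\xi_m})+e^{-\xi_m}=1$ over $Y$. Hence

$$\mathbb E[\mathrm{Cost}]\ge(1+z_0)G.\tag{5}$$

**Step 3: comparison with the benchmark.** If $z_0\ge1$, then (5) and $\mathrm{OPT}\le G$ give $\mathrm{CR}^{\rm OV}\ge1+z_0=c(z_0)$. If $z_0<1$, then

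$$\frac{\mathbb E[\mathrm{OPT}]}G\le\mathbb E\min\{1,z_0+Y\}+\frac1B=1+z_0-e^{z_0-1}+\frac1B.$$

With (5), this gives $\mathrm{CR}^{\rm OV}\ge c(z_0)-O(1/B)$. The function $c(\cdot)$ is Lipschitz and $1/B<M/G$, so the claim follows. ∎

## C Proofs for Risk-Sensitive Agents

### C.1 Proof of the Risk-Neutral Guarantee: Proposition 5

Let $s_1$ satisfy $V(s_1)=1$. Lemma 1(a) gives $V(\tau)\ge1$, so $\sigma_0\le s_1\le\tau$. At a time $s<s_1$, the expectation of the bound (1) for an active agent grows at rate

$$\frac{e-e^{V(s)}}{e-1}+P(s)\cdot\frac{e^{V(s)}}{(e-1)P(s)}=\frac e{e-1}.$$

Thus $\mathbb E[\mathrm{Cost}_m]\le\frac e{e-1}\min\{N_m,s_1\}\le\frac e{e-1}\mathrm{OPT}_m$. Also $\sum_m\min\{N_m,s_1\}=\int_0^{s_1}k\le G\,V(s_1)=G$. Lemma 1(c) gives the overall bound.

For the lower bound, give every agent the horizon $\lceil YG/M\rceil$, with $Y$ exponential of mean $1$. Passes covering $r$ agents cost at least $rG/M$. The calculation in Appendix B.2 then gives $\mathbb E[\mathrm{Cost}]\ge G$ and $\mathbb E[\mathrm{OPT}]\le(1-1/e)G+M$. ∎

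### C.2 Proof of the State-Wise Lower Bound: Theorem 6

We may assume $1\le\gamma<G/M$. Give agent $j$ the horizon $n_j=\lceil T_j/\gamma\rceil-1\in[1,B]$. Let $d_1<\dots<d_r$ be the distinct horizons, and let $d_0=0$. We show by induction that $\Pr[E_{d_i}]>0$ for every $i$.

Suppose that $\Pr[E_{d_i}]>0$ but $\Pr[E_{d_{i+1}}]=0$. The same $k\ge q$ agents are active on days $d_i+1,\dots,d_{i+1}$. Given $E_{d_i}$, no group pass was bought by day $d_i$, yet all $k$ agents almost surely hold passes by day $d_{i+1}$. Together they therefore pay at least $\min\{G,kB\}=G$.

One of them has conditional expected cost at least $G/k>\gamma n_k=\gamma d_{i+1}$ by that day. Truncating at $d_{i+1}$ contradicts the individual guarantee.

Thus $\Pr[E_{d_r}]>0$. Extend agent 1's horizon by one day. Since $q\ge2$, day $d_r$ is still a departure day, so the guarantee applies to $E_{d_r}$. On this event, no group pass has been bought by day $d_r$. Each agent $j$ has therefore paid at least $\min\{n_j,B\}=n_j$, and

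$$\gamma G\ge\sum_jn_j\ge G\Lambda/\gamma-M.$$

Hence $\gamma^2\ge\Lambda-\gamma M/G\ge\Lambda-1$. ∎

### C.3 Proof of the Dominance of Even Sharing: Lemma 7

(a) Before day $g$, the agent with horizon $n_j$ either rents on $\min\{n_j,g-1\}$ days or pays $B\ge n_j$. So $\mathrm{Cost}\ge\sum_tk_t\mathbf 1\{g>t\}$. Take expectations and use $\mathrm{OPT}\le G$.

(b) Let $m_*$ be the agent assigned index $j=1$. For $u\le t$, condition on the seed and on the active sets of days $1,\dots,u$. This information determines whether $g=u$ and, if so, all the shares. Under this conditioning, $m_*$ is uniform among the $k_u$ active agents. Its conditional expected share when $g=u$ is therefore $G/k_u$.

Truncate every permuted instance at $t$. On the event $g\le t$, the ratio $X_{m_*}$ is then at least this agent's share divided by $t$. Conditional Jensen's inequality gives the stated bound on average over the permutation. Some permutation attains at least the average, and it fixes both the instance and the agent. ∎

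### C.4 Proof for Coherent Risk Measures: Theorem 8

**Preliminaries.** Under Algorithm 1, agent $m$'s rent is at most $\mathrm{OPT}_m$. If the agent buys at time $\tau$, it pays $P(\tau)=\tau=\mathrm{OPT}_m$. Therefore

$$X_m\le2+Y_m,\qquad Y_m:=\frac{P(\sigma_0)\,\mathbf 1\{\sigma_0<\mathrm{OPT}_m\}}{\mathrm{OPT}_m}.\tag{6}$$

For $\delta\in(0,1]$ and $X\ge0$, we use two consequences of (3):

$$X\le A\ \text{ and }\ \mathbb E[X]\le A\delta\quad\Longrightarrow\quad\rho(X)\le A\,\varphi(\delta),\tag{7}$$

$$\rho(X)\ge\varphi(\delta)\,\mathrm{CVaR}_\delta(X).\tag{8}$$

Indeed, an indicator of probability $\delta$ has $\mathrm{CVaR}_u=\min\{1,\delta/u\}$. The hypotheses of (7) give $\mathrm{CVaR}_u(X)\le A\min\{1,\delta/u\}$. Every $X\ge0$ has $\mathrm{CVaR}_u(X)\ge\min\{1,\delta/u\}\,\mathrm{CVaR}_\delta(X)$. Integrate these inequalities against $\nu$ and take suprema.

**Upper bound.** Let $b=(\beta-1)/2\ge1$. Run Algorithm 1 with $a=\Lambda/b$, with $\theta$ uniform on $(0,b)$, and with

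$$V(s)=\int_0^s\frac{\mathbf 1\{u\notin U_a\}}{P(u)}\,du.$$

Except for finitely many values of $\theta$, the time $\sigma_0$ is the unique solution of $V(s)=\theta$. It therefore has a density bounded by $1/(bP(s))$, which gives $\mathbb E[Y_m]\le1/b=a/\Lambda$. Since $\sigma_0$ is affordable, $Y_m\le a$. By (6) and (7),

$$\rho(X_m)\le2+a\,\varphi(1/\Lambda)=2+\Lambda_\rho/b\le2+3\Lambda_\rho/\beta.$$

The rent paid at affordable times is at most $G\theta\le Gb$. By Lemma 1(b), the rent paid at other times is at most $G\Lambda/a=Gb$. Thus $\mathrm{Cost}\le(2b+1)G=\beta G$. Also $\mathbb E[X_m]\le3\le\beta$, so Lemma 1(c) applies.

**Lower bound.** If every horizon is $1$, the total cost is at least $M$, so some agent has $\rho(X_m)\ge\mathbb E[X_m]\ge1$. We may therefore assume that $A:=\Lambda/(4\beta)\ge1$.

Use the profile $n_j=\lfloor T_j/A\rfloor$. Since $T_j\ge G/M\ge A$, we have $n_j\ge T_j/(2A)$, and so $\sum_jn_j\ge2\beta G$. Lemma 7(a) gives $\Pr[g<\infty]\ge1/2$.

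Each day $t\le n_1$ has $q\le k_t\le M$ and $t\le n_{k_t}\le G/(Ak_t)$. Group these days by the value of $\lfloor\ln(M/k_t)\rfloor$. There are at most $1+\ln D\le2\Lambda$ groups, so some group $J$ has $\Pr[g\in J]\ge1/(4\Lambda)$.

Let $t$ be the last day of $J$. For $u\in J$, we have $k_u\le ek_t$, and hence $G/(tk_u)\ge A/e$. Apply Lemma 7(b) with $\psi(x)=(x-w)_+$ and $w=A/(2e)$. Some instance and agent satisfy

$$\mathbb E[(X_m-w)_+]\ge\frac{w}{4\Lambda}.$$

If $\Pr[X_m>w]\ge1/\Lambda$, then $\mathrm{CVaR}_{1/\Lambda}(X_m)\ge w$. Otherwise, the worst $1/\Lambda$-fraction of outcomes contains the event $X_m>w$, so $\mathrm{CVaR}_{1/\Lambda}(X_m)\ge\Lambda\,\mathbb E[(X_m-w)_+]\ge w/4$. In both cases,

$$\mathrm{CVaR}_{1/\Lambda}(X_m)\ge\frac{\Lambda}{32e\beta}\ge\frac{\Lambda}{90\beta}.$$

Now (8) proves (ii). Part (ii) gives $\Gamma_\rho\ge\sqrt{\Lambda_\rho/90}$, and part (i) with $\beta=3\sqrt{\Lambda_\rho}$ gives $\Gamma_\rho\le3\sqrt{\Lambda_\rho}$. ∎

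### C.5 Proof for $p$-Norms: Theorem 9

Let $L=\ln D$ and $Q=\big(L^{p-1}/(p(p+1))\big)^{1/p}$. Since $\Lambda=L+O(1)$, it suffices to show that $\Gamma_p\sim\sqrt Q$.

**Upper bound.** Let $b=\sqrt{1+Q}$. Run Algorithm 1 with $a=\infty$, with $\theta$ uniform on $(0,1)$, and with

$$V(s)=b^p\int_0^s\frac{p\,u^{p-1}}{P(u)^p}\,du.$$

The density of $\sigma_0$ is at most $V'$, so $\mathbb E[Y_m^p]\le b^p$. By (6), $\|X_m\|_p\le2+b$.

Let $s_1$ satisfy $V(s_1)=1$, and put $s_0=G/(bM)$. Since $G/M\le P\le B$, we have $s_0\le s_1\le B/b=Ds_0$. The rent before $s_0$ is at most $G/b$. By Hölder's inequality, the expected rent after $s_0$ is at most

$$G\int_{s_0}^{s_1}\frac{1-V}{P}\,ds\le G\left(\int_{s_0}^{s_1}(1-V)^p\frac{s^{p-1}}{P^p}\,ds\right)^{1/p}\left(\int_{s_0}^{s_1}\frac{ds}s\right)^{1-1/p}\le\frac{GQ}b.$$

The last step uses $s^{p-1}P^{-p}\,ds=dV/(pb^p)$ and $\int_0^1(1-v)^p\,dv=1/(p+1)$.

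Adding the purchase gives $\mathbb E[\mathrm{Cost}]\le(1+b)G$. Lemma 1(c) now yields $\Gamma_p\le2+\sqrt{1+Q}$.

**Lower bound, Step 1: the profile.** Consider a policy with joint ratio $\gamma$. We may assume that $1\le\gamma\le2+\sqrt{1+Q}=o(L)$ and that $L\ge2$. For this part, set

$$s_0=G/M,\qquad s_1=B/e=s_0e^{L-1},\qquad w=\frac{(p(p+1)L)^{-1/p}}{\gamma}\le1.$$

On $[s_0,s_1]$, define

$$r(s)=\left(1-\frac{\ln(s/s_0)}L\right)^{1/(p+1)},\qquad\kappa(s)=\frac{Gw}{s\,r(s)}.$$

On $[0,s_0]$, put $\kappa(s)=Mw$. The function $\kappa$ is nonincreasing, because on $[s_0,s_1]$

$$\frac{d\ln(s\,r(s))}{d\ln s}=1-\frac1{(p+1)(L-\ln(s/s_0))}>0.$$

Take the profile with $k_1=M$, with $k_t=\lfloor\kappa(t)\rfloor$ for $2\le t\le s_1$, and with $k_t=0$ afterwards.

**Step 2: the policy must buy slowly.** Lemma 7(b) with $\psi(x)=x^p$ gives, for every $t\le n_1$,

$$\sum_{u\le t}\Pr[g=u]\,k_u^{-p}\le(\gamma t/G)^p.$$

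The sequence $k_u^p$ is nonincreasing, so summation by parts yields

$$\Pr[g\le t]\le\Big(\frac\gamma G\Big)^p\sum_{u\le t}k_u^p\big(u^p-(u-1)^p\big)\le\Big(\frac{\gamma M}G\Big)^p+\Big(\frac\gamma G\Big)^p\int_0^t\kappa(s)^p\,p\,s^{p-1}\,ds.$$

Note that $dr/d\ln s=-r^{-p}/((p+1)L)$. For $t\ge s_0$, the last term therefore equals

$$(\gamma w)^p\big[1+p(p+1)L\,(1-r(t))\big]=\frac1{p(p+1)L}+1-r(t).$$

So for $s_0\le t\le n_1$,

$$\Pr[g>t]\ge r(t)-\eta,\qquad\eta:=\Big(\frac{\gamma M}G\Big)^p+\frac1{p(p+1)L}.$$

Here $\eta=o(1)$, because $G/M\ge\Lambda\ge L$.

**Step 3: the group's rent.** In the following sums, $t$ ranges over the integers in $[s_0,s_1]$. Days after $n_1$ have $k_t=0$ and contribute nothing to the first sum. Lemma 7(a) gives

$$\gamma G\ge\sum_tk_t\,(r(t)-\eta)\ge\sum_t\Big(\frac{Gw}t-1\Big)-\eta\sum_t\kappa(t).$$

There are at most $B\le G$ terms, and $\sum_t1/t\ge\ln(s_1/\lceil s_0\rceil)\ge L-2$. Moreover,

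$$\sum_t\kappa(t)\le\kappa(s_0)+\int_{s_0}^{s_1}\kappa(s)\,ds\le Mw+\frac{p+1}p\,GwL\le3GwL.$$

Therefore $\gamma+1\ge wL\,(1-2/L-3\eta)$. Since $wL=Q/\gamma$, we obtain $\gamma(\gamma+1)\ge(1-o(1))Q$, and hence $\gamma\ge(1-o(1))\sqrt Q$. ∎
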